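# EDGES OF THE CONE AND FALSE CONVERGENCE OF THE GAUSS-NEWTON METHOD FOR GENERALIZED INEQUALITIES

Claude

*Autonomous unpublished manuscript*

The Gauss-Newton method of Burke and Han treats the system $g(x)\leqslant_K 0$ by minimizing
$$\rho(x):=\operatorname{dist}(g(x),-K).$$
Its convergence theory requires locally bounded search directions. Constant rank of $g'$ provides them for equations, but not for inequalities. In finite dimensions we determine the pointed cones and the norms for which constant rank nevertheless excludes convergence to a nonstationary point. For a smooth norm these are exactly the cones without edges, so the ice cream cone qualifies and $\mathbf R^3_+$ does not. For the same cones, a small change in the steplength test makes every cluster point stationary. Without the change this can fail, unless $K=\{0\}$ or $g$ is scalar.

**1. Introduction.** A generalized inequality
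$$g(x)\leqslant_K 0 \tag{1}$$
asks for a point at which the continuously differentiable map $g\colon X\to Y$ takes its value in $-K$, where $K$ is a closed convex cone. Burke and Han [6] minimize $\rho$ by backtracking along a nearly shortest element of
$$D(x):=\operatorname{argmin}\{\operatorname{dist}(g(x)+g'(x)d,-K)\colon d\in X\}.$$
They prove convergence when $g$ is *$K$-regular*, meaning that $\operatorname{dist}(0,D(x))$ is locally bounded. In finite dimensions this holds at $\bar x$ if $\operatorname{Ran}g'(\bar x)$ meets $\operatorname{int}K$, and also if

(a) $g'$ has constant rank near $\bar x$, and

(b) $\operatorname{Ran}g'(\bar x)\cap\operatorname{bdry}K=\{0\}$

[6, Theorem (5.2)]. For equations (b) is vacuous, and one recovers the familiar principle that a rank condition makes the Gauss-Newton method globally convergent [11, §10.3]. For inequalities, (a) alone allows the directions to blow up. We ask whether this does any harm. *For which cones can* (b) *be deleted from the convergence theory?*

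The later theory known to us does not reach this case. The global results in [3, 4, 5] keep the directions bounded, by hypothesis or by a constraint in the subproblem, and the semilocal results in [9, 13] require solvable linearizations. Failure caused by a singular Jacobian goes back to Powell [12] and is analyzed in [7]; see also [10]. Our main counterexample adapts Powell's mechanism to a map of full rank.

The answer depends on the edges of $K$, the rays along which it has more than one supporting hyperplane. Let the spaces be finite dimensional, $K$ pointed, and the norm of $Y$ smooth. If $K$ has no edge, then under (a) the method cannot converge to a nonstationary point, however long its directions become. If $K$ has an edge, it does so for some analytic immersion of $\mathbf R^2$. Thus the ice cream cone, which appears in [6] as a source of pathology, behaves better than every nonzero pointed polyhedral cone in a space of dimension three or more. Theorem (5.1) gives the exact criterion for an arbitrary norm.

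The algorithm and a variant of its steplength test are stated in §2, and edges are studied in §3. A pointwise substitute for (b) is obtained in §4, and §5 contains the characterization. In §6 we prove a dimension-free iteration bound for the variant on the ice cream cone, and a generic result for matrix inequalities of large order.

We use the following notation.

—$B$ is the closed unit ball of $Y$, and $B^0$ is that of the dual space.

—$K^*:=\{z\colon\langle z,k\rangle\geqslant0\text{ for all }k\in K\}$.

—$A^*$ is the adjoint of $A$, and $\operatorname{ri}C$ is the relative interior of $C$.

—$\mathbf RZ:=\{tz\colon t\in\mathbf R,\ z\in Z\}$.

—A norm is *smooth* if it is differentiable away from the origin.

—$g$ is an *immersion* if $g'(x)$ is injective for every $x$.

Except in (3.4) and (6.1), $X=\mathbf R^n$ and $Y=\mathbf R^m$, with arbitrary norms unless otherwise stated. The cone is always pointed: $K\cap-K=\{0\}$. A general cone is covered by passing to the normed quotient $Y/(K\cap-K)$, which leaves the algorithm unchanged; the rank must then be computed in the quotient.

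**2. The algorithm.** Put $\phi(y):=\operatorname{dist}(y,-K)$ and
$$\Delta(x;d):=\phi(g(x)+g'(x)d)-\rho(x),\qquad \Delta(x):=\inf_d\Delta(x;d),\qquad \rho^*(x):=\rho(x)+\Delta(x).$$
The function $\Delta(x;\cdot)$ is convex, and its subdifferential at $0$ is $g'(x)^*\partial\phi(g(x))$. We call $x$ *stationary* if this set contains $0$, or equivalently if $\Delta(x)=0$. Since $\Delta(\cdot)$ is upper semicontinuous, the nonstationary points form an open set. On that set $\rho>0$.

Fix $c,\gamma\in(0,1)$, $\theta\in(0,1]$ and $M\geqslant0$. An iteration from $x_i$ has three steps.

Step (1). Stop if $x_i$ is stationary.

Step (2). Select $\ell_i\leqslant\rho(x_i)+\theta\Delta(x_i)$ such that
$$D_i:=\{d\colon\phi(g(x_i)+g'(x_i)d)\leqslant\ell_i\}$$
is nonempty. Select $d_i\in D_i$ with $\|d_i\|\leqslant\operatorname{dist}(0,D_i)+M$.

Step (3). Put $x_{i+1}:=x_i+\lambda_id_i$, where $\lambda_i$ is the largest $\lambda\in\{1,\gamma,\gamma^2,\dots\}$ satisfying
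$$\rho(x_i+\lambda d_i)-\rho(x_i)\leqslant c\lambda\Delta(x_i;d_i). \tag{A}$$

For $\theta=1$ we have $D_i=D(x_i)$, and this is exactly the method of [6]. It may break down because $D(x_i)$ is empty. For $\theta<1$, Step (2) can always be carried out. An infinite sequence produced by the algorithm will be called a *run*.

We also consider Step (3) with the test
$$\rho(x_i+\lambda d_i)-\rho(x_i)\leqslant c\,\Delta(x_i;\lambda d_i). \tag{B}$$
This is the comparison of actual and predicted reduction used in trust region methods [8]. Convexity gives $\Delta(x;\lambda d)\leqslant\lambda\Delta(x;d)$ for $\lambda\in[0,1]$, so (B) implies (A). Both tests hold for small $\lambda$, because their left side equals $\Delta(x_i;\lambda d_i)+o(\lambda)$.

**3. The geometry.** By [6, Theorem (3.1)],
$$\phi(y)=\max\{\langle z,y\rangle\colon z\in B^0\cap K^*\}, \tag{2}$$
and $\partial\phi(y)$ is the set of maximizers. These have norm one when $y\notin-K$. For $k\in K$ let
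$$F(k):=\{z\in K^*\colon\langle z,k\rangle=0\}.$$
If $\partial\phi(y)$ meets $F(k)$, then (2) shows that
$$\phi(y-\tau k)=\phi(y),\qquad\partial\phi(y-\tau k)=\partial\phi(y)\cap F(k)\qquad\text{for all }\tau>0. \tag{3}$$

(3.1) DEFINITION. A nonzero $k\in K$ is an *edge* of $K$ if $\dim F(k)\geqslant2$. A pair $(k,y)$ with $0\neq k\in K$ and $y\notin-K$ is a *rounded edge* if
$$\partial\phi(y)\cap F(k)\neq\emptyset\qquad\text{and}\qquad F(k)\not\subset\mathbf R\,\partial\phi(y).$$

The name comes from (3). A level surface of $\phi$ contains a half-line parallel to $k$, but has fewer normals along it than $-K$ has at $-k$.

(3.2) PROPOSITION. *If $(k,y)$ is a rounded edge, then $k$ is an edge. If the norm of $Y$ is smooth or $K$ is polyhedral, then every edge $k$ belongs to a rounded edge $(k,y)$.*

PROOF. If $\dim F(k)\leqslant1$ and $z\in\partial\phi(y)\cap F(k)$, then $F(k)\subset\mathbf Rz$. This proves the first assertion. For the second it suffices to find a point outside $-K$ at which $\partial\phi$ is a single element of $F(k)$.

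Suppose the norm is smooth. Take unit vectors $z\in F(k)$ and $y$ with $\langle z,y\rangle=1$. Then $z\in\partial\phi(y)$. The dual unit sphere contains no segment, so $\partial\phi(y)=\{z\}$.

Suppose $K$ is polyhedral. The distance $\phi_\infty$ to the closed cone $-(K+\mathbf Rk)$ is the support function of $B^0\cap F(k)$. Choose $y$ at which $\phi_\infty$ is positive and differentiable. The distance is attained, so after adding a multiple of $k$ to $y$ we have $\phi(y)=\phi_\infty(y)$. Then $\partial\phi(y)\cap F(k)=\partial\phi_\infty(y)$ is a single point, and by (3) it equals $\partial\phi(y-k)$. ∎

Cones without edges include $\{0\}$, all pointed cones in the plane, and the cones $\{(t,\xi)\colon\|\xi\|_p\leqslant t\}$ with $1<p<\infty$. A nonzero polyhedral cone has edges when $m\geqslant3$, since $\dim F(k)=m-1$ on its extreme rays. So do semidefinite cones of order at least three, and products of several ice cream cones. For a general norm an edge need not be rounded.

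EXAMPLE. Let $S\subset\mathbf R^2$ be the sum of a disc and a segment, both centered at $0$. Define the norm and the cone by $B^0:=[-1,1]\times S$ and $K^*:=\mathbf R_+(\{1\}\times S)$. The flat sides of $S$ produce edges of $K$. For $y\notin-K$ we have $\partial\phi(y)=\{1\}\times E$, where $E$ is $S$ or an exposed face of $S$. For $k\neq0$, the cone $F(k)$ is $\{0\}$ or is generated by a proper exposed face. Two proper exposed faces of $S$ that meet are equal, so no edge is rounded.

The next lemma supplies the data for our counterexample.

(3.3) LEMMA. *Let $(k,y)$ be a rounded edge with $\phi(y)=1$, and put $F:=F(k)$ and $Z:=\partial\phi(y)\cap F$. For every $Q>1$ there are $w\in\operatorname{ri}F$ and $a\in Y$ such that*
$$\langle w,y\rangle=1,\qquad\langle w,a\rangle=0,\qquad\min_{z\in Z}\langle z,a\rangle=Q-1.$$
*The vectors $y,a,k$ are then linearly independent.*

PROOF. Take $w_0\in F\setminus\mathbf R\,\partial\phi(y)$ and $z\in Z$. If $\langle w_0,y\rangle>0$, put $w_1:=w_0/\langle w_0,y\rangle$. Otherwise $w_0-\langle w_0,y\rangle z$ is a nonzero element of $F$ that annihilates $y$, and we obtain $w_1$ by adding a large positive multiple of it to $z$. In both cases $w_1\in F\setminus Z$ and $\langle w_1,y\rangle=1$. Since $Z$ is compact, a small displacement and a rescaling give $w\in(\operatorname{ri}F)\setminus Z$ with $\langle w,y\rangle=1$.

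Strict separation provides $a$ with $\langle w,a\rangle<\min_Z\langle z,a\rangle$. All these functionals equal $1$ at $y$. We may therefore subtract a multiple of $y$ from $a$ to make $\langle w,a\rangle=0$, and then rescale $a$. Independence follows by applying first $w$ and then an element of $Z$ to a vanishing linear combination. ∎

For the ice cream cone the absence of edges has a quantitative form.

(3.4) LEMMA. *Let $H$ be a Hilbert space, let $Y:=\mathbf R\times H$ carry the Hilbert norm, and let $K:=\{(t,\xi)\colon\|\xi\|\leqslant t\}$. For $j=1,2$ let $y_j=r_jz_j-k_j$, where $r_j\geqslant0$, $z_j,k_j\in K$, $\|z_j\|=1$ and $\langle z_j,k_j\rangle=0$. Then*
$$\langle z_1-z_2,y_1-y_2\rangle\geqslant\tfrac12\|z_1-z_2\|^2\,\|y_1-y_2\|.$$

PROOF. Put $\omega:=1-\langle z_1,z_2\rangle=\frac12\|z_1-z_2\|^2$. If $k_2\neq0$, orthogonality forces $z_2=(1,\xi)/\sqrt2$ and $k_2/\|k_2\|=(1,-\xi)/\sqrt2$ for a unit vector $\xi$. These two vectors sum to $(\sqrt2,0)$, and the first coordinate of $z_1$ is at least $1/\sqrt2$. Hence $\langle z_1,k_2\rangle\geqslant\omega\|k_2\|$. Likewise $\langle z_2,k_1\rangle\geqslant\omega\|k_1\|$. Therefore
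$$\langle z_1-z_2,y_1-y_2\rangle=\omega(r_1+r_2)+\langle z_1,k_2\rangle+\langle z_2,k_1\rangle\geqslant\omega(\|y_1\|+\|y_2\|).\quad∎$$

**4. Regularity.** From now on $h(v):=e^{v^2/2}$. We first observe that an immersion can fail to be $K$-regular in a way that survives perturbation.

EXAMPLE. Let $y\in\operatorname{int}K$, $0\neq k\in\operatorname{bdry}K$, and $g(v):=h(v)y+vk$ for $v\in\mathbf R$. Then $g'(v)$ lies in $\operatorname{int}K$ for $v>0$ and outside $K$ for $v<0$. Fix an interval $[-\delta,\delta]$ on which $g\in\operatorname{int}K$, and replace $g$ by any map sufficiently $C^1$-close to it. Let $v_0$ be the last point of the interval with $g'(v_0)\notin\operatorname{int}K$. Then $\rho^*=0$ on $(v_0,\delta]$. A functional supporting $K$ at $g'(v_0)$ is positive at $g(v_0)$, so $\rho^*(v_0)>0$. Since $K$-regularity implies continuity of $\rho^*$ [6, Theorem (5.3)], it fails at $v_0$.

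The following theorem permits such points. Its condition (R1) is Robinson's [13]. Condition (R2) weakens (b) by looking only at the faces of $K$ that the current residual exposes.

(4.1) THEOREM. *Let $\bar x$ be nonstationary, let $g'$ have constant rank near $\bar x$, and put $V:=\operatorname{Ran}g'(\bar x)$. Suppose that one of the following holds:*

(R1) $V^\perp\cap K^*=\{0\}$;

(R2) $\langle z,k\rangle>0$ *for all $z\in\partial\phi(g(\bar x))$ and all nonzero $k\in V\cap K$.*

*Then $\bar x$ is not the limit of a run with test* (A), *and it is not a cluster point of a run with test* (B).

PROOF. Suppose that a run with either test has a subsequence converging to $\bar x$. The index $i$ will range over this subsequence, which we thin as needed. By upper semicontinuity there is $\beta>0$ with $\Delta(x_i;d_i)\leqslant\theta\Delta(x_i)\leqslant-\beta$. We claim that, after decreasing $\beta$, there are $t_i\in(0,1]$ such that
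$$s_i:=t_id_i\ \text{ is bounded}\qquad\text{and}\qquad\Delta(x_i;s_i)\leqslant-\beta. \tag{4}$$
If the $d_i$ are bounded we take $t_i=1$.

Under (R1) they are bounded. Indeed, compactness gives $\mu>0$ such that $\|g'(x)^*z\|\geqslant\mu\|z\|$ for $z\in K^*$ and $x$ near $\bar x$. The compact convex set $\{g(x)+g'(x)d\colon\|d\|\leqslant\|g(x)\|/\mu\}$ then cannot be strictly separated from $-K$, so it meets $-K$. Thus $\|d_i\|\leqslant\|g(x_i)\|/\mu+M$.

It remains to treat (R2) with $\|d_i\|\to\infty$ and $d_i/\|d_i\|\to e$. Put $k:=-g'(\bar x)e$. Dividing the inequality $\phi(g(x_i)+g'(x_i)d_i)\leqslant\rho(x_i)$ by $\|d_i\|$ shows that $k\in K$. By constant rank there is $\sigma>0$ such that, for $x$ near $\bar x$, each $b\in\operatorname{Ran}g'(x)$ has a preimage of norm at most $\|b\|/\sigma$. Step (2) therefore gives
$$\|d_i\|\leqslant\|g'(x_i)d_i\|/\sigma+M,$$
and so $k\neq0$. By (R2), $\phi'(g(\bar x);-k)<0$. Hence $\Delta(\bar x;\tau e)<0$ for some $\tau>0$, and (4) holds with $t_i:=\tau/\|d_i\|$.

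Since $g'$ is uniformly continuous on bounded sets, there is $\eta\in(0,1]$ such that for $0<r\leqslant\eta$
$$\rho(x_i+rs_i)-\rho(x_i)\leqslant\Delta(x_i;rs_i)+(1-c)\beta r\leqslant c\,\Delta(x_i;rs_i).$$
The second inequality uses $\Delta(x_i;rs_i)\leqslant-r\beta$. Both tests thus accept every $\lambda\leqslant\eta t_i$, whence
$$\lambda_i\geqslant\gamma\eta t_i. \tag{5}$$
By (4), $\|s_i\|$ is bounded away from zero. So is $\|x_{i+1}-x_i\|\geqslant\gamma\eta\|s_i\|$, and the run does not converge.

Finally, the convex function $\lambda\mapsto\Delta(x_i;\lambda d_i)$ is at most $-\gamma\eta\beta$ at both ends of $[\gamma\eta t_i,1]$, and hence at $\lambda_i$. Under (B), $\rho$ would decrease by at least $c\gamma\eta\beta$ infinitely often, which is impossible. ∎

**5. Convergence.** We can now answer the question of §1.

(5.1) THEOREM. *Let $K$ be a pointed closed convex cone in a finite dimensional normed space $Y$, and fix $c,\gamma,\theta,M$. The following are equivalent.*

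(i) *$K$ has no rounded edge.*

(ii) *For every $n$ and every $C^1$ map $g\colon\mathbf R^n\to Y$ with $g'$ of constant rank, each convergent run with test* (A) *has a stationary limit.*

(iii) *For every such $g$, each cluster point of each run with test* (B) *is stationary.*

*If* (i) *fails, then* (ii) *and* (iii) *fail for a real analytic immersion of $\mathbf R^2$, under any norm on $\mathbf R^2$, with $d_i$ the unique shortest element of $D(x_i)$. If the norm of $Y$ is smooth or $K$ is polyhedral,* (i) *says that $K$ has no edge.*

PROOF. The last sentence is Proposition (3.2).

Assume (i), and suppose that (R1) and (R2) both fail at a nonstationary $\bar x$. There are then nonzero $w\in V^\perp\cap K^*$ and $k\in V\cap K$ such that $\partial\phi(g(\bar x))$ meets $F(k)$. Since $w\in F(k)$, condition (i) makes $w$ a multiple of some $z\in\partial\phi(g(\bar x))$. Then $g'(\bar x)^*z=0$, a contradiction. Theorem (4.1) now gives (ii) and (iii).

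Conversely, let $(k,y)$ be a rounded edge, scaled so that $\phi(y)=1$. We construct one sequence that is a run for both tests.

*The steplengths.* The function $f(t):=t/(1-t)^2$ maps $(0,1)$ increasingly onto $(0,\infty)$, and $f(t)>t$. For its inverse iterates, $f^{-N}(s)/s$ tends to $0$ as $N\to\infty$ and to $1$ as $s\downarrow0$. By the intermediate value theorem there are $N\geqslant1$ and $s\in(0,2(1-c))$ with $f^{-N}(s)=\gamma s$.

Put $t_i:=f^{i-N}(s)$ for $0\leqslant i<N$, and extend this sequence with period $N$. All its terms lie in $(0,1)$ and in $[\gamma s,s)$. Choose $T\in(t_{N-1},s)$. Then
$$t_i<T<t_i/\gamma\quad\text{for all }i,\qquad Q:=2(1-c)/T>1. \tag{6}$$
Define
$$v_0:=t_0^{-1/2},\qquad v_{i+1}:=(1-t_i)v_i,\qquad\lambda_i:=t_iv_i^2.$$
We have $t_{i+1}=f(t_i)$ within a period and $t_{i+1}=\gamma f(t_i)$ at its end. Hence $\lambda_i=\gamma^{\lfloor i/N\rfloor}$. For $i\geqslant N$ put
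$$u_i:=\prod_{j\geqslant i}(1-\lambda_j)^{-1},\qquad x_i:=(u_i,v_i).$$
Since $\lambda_j\leqslant v_j^2-v_{j+1}^2$, we have $u_i=1+O(v_i^2)$. Thus $x_i\to\bar x:=(1,0)$, and
$$x_{i+1}=x_i+\lambda_id(x_i),\qquad\text{where }d(u,v):=(-u,-1/v).$$

*The map.* Take $F,Z,w,a$ from Lemma (3.3) for this $Q$, and let $z_0\in Z$ satisfy $\langle z_0,a\rangle=Q-1$. Define
$$g(u,v):=h(v)y+(h(v)-u)a+(v-1)k. \tag{7}$$
The partial derivatives $-a$ and $vh(v)(y+a)+k$ are independent, so $g$ is an immersion. By (3), $\rho(\bar x)=1$ and $\partial\phi(g(\bar x))=Z$. The derivative of $\rho$ at $\bar x$ in the direction $(1,0)$ is therefore $1-Q<0$, and $\bar x$ is not stationary.

*The directions.* Let $x=(u,v)$ be near $\bar x$ with $v>0$, and write $d=d(x)$. Then
$$g(x)+g'(x)d=(v-1-1/v)k\in-K. \tag{8}$$
Hence $d\in D(x)$ and $\Delta(x)=-\rho(x)$.

Let $d+\delta$ be another element of $D(x)$. By (8), every functional in $F$ is nonpositive at $g'(x)\delta$. Since $w\pm\epsilon z_0\in F$ for some $\epsilon>0$, we get
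$$\epsilon\,|Qvh(v)\delta_2-(Q-1)\delta_1|\leqslant-vh(v)\delta_2.$$
It follows that $\delta_2<0$ and $|\delta_1|\leqslant Cv|\delta_2|$, with $C$ independent of $x$ and $\delta$. Both $vd$ and $\delta/|\delta_2|$ thus lie within $O(v)$ of $(0,-1)$. For small $v$, a unit functional attaining its norm at $d$ is therefore positive at $\delta$, and $\|d+\delta\|>\|d\|$. So $d$ is the unique shortest element of $D(x)$, and $d_i:=d(x_i)$ is admissible in Step (2) for every $\theta$ and $M$.

*The tests.* The function
$$q(u,v):=\langle z_0,g(u,v)\rangle=Qh(v)-(Q-1)u$$
is convex, and $q\leqslant\rho$ by (2). We claim that
$$\rho(x_i)=q(x_i)+o(\lambda_i). \tag{9}$$
Convexity of $h$ gives $h(v_{i+1})\geqslant(1-\lambda_i)h(v_i)$, so $h(v_i)/u_i$ increases to its limit $1$. Writing $h_i:=h(v_i)$ and $b_i:=u_i-h_i$, we have $0\leqslant b_i=O(\lambda_i)$. For large $i$ also $1-v_i\geqslant h_i/2$. Subtracting an element of $K$ does not increase $\phi$, so by (3)
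$$\rho(x_i)\leqslant h_i\,\phi\Big(y-\tfrac12k-\frac{b_i}{h_i}a\Big)=h_i-(Q-1)b_i+o(\lambda_i)=q(x_i)+o(\lambda_i).$$
This proves (9).

For $\lambda=tv_i^2$ with $t=t_i$ or $t=t_i/\gamma$, expanding $h$ yields
$$q(x_i+\lambda d_i)-q(x_i)=-\lambda\big(1-\tfrac12Qt+o(1)\big). \tag{10}$$
The $t_i$ take finitely many values. By (6), the number $1-\frac12Qt$ therefore exceeds $c$ by a fixed margin when $t=t_i$, and falls short of $c$ by a fixed margin when $t=t_i/\gamma$.

From (8) and (9),
$$\Delta(x_i;\lambda_id_i)\geqslant(1-\lambda_i)q(x_i)-\rho(x_i)=-\lambda_i(1+o(1)).$$
Together with (9) and (10), this shows that $\lambda_i$ passes (B), and hence (A), for large $i$.

If $\lambda\geqslant\lambda_i/\gamma$, then (9), (10) and the convexity of $q$ give, uniformly in $\lambda$ and for large $i$,
$$\rho(x_i+\lambda d_i)-\rho(x_i)\geqslant-\lambda\Big(1-\frac{Qt_i}{2\gamma}+o(1)\Big)>-c\lambda\rho(x_i).$$
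So $\lambda$ fails (A), and hence (B). A tail of $\{x_i\}$ is therefore a run for both tests, and its limit is not stationary. ∎

For a Euclidean norm the failure occurs from an open set of starting points, and no monotone line search prevents it.

(5.2) THEOREM. *Let $Y$ be Euclidean and let $K$ have an edge. There are an analytic immersion $g\colon\mathbf R^2\to Y$ and a nonempty open set $U$ with the following property. If $x_0\in U$ and $x_{i+1}=x_i+\lambda_id_i$, where $d_i$ is the shortest element of $D(x_i)$, $\lambda_i>0$ and $\rho(x_{i+1})\leqslant\rho(x_i)$, then $\{x_i\}$ converges to a nonstationary point.*

PROOF. Identify $Y$ with its dual. Let $k$ be an edge and let $y$ be a unit vector in $\operatorname{ri}F$, where $F:=F(k)$. Then $\partial\phi(y)=\{y\}$, so $(k,y)$ is a rounded edge. Apply Lemma (3.3) with $Q=5$. Replacing $a$ by its orthogonal projection on $\operatorname{span}F$ preserves the conclusions of the lemma. Define $g$ by (7). As before, $\bar x=(1,0)$ is nonstationary, and $d(x)$ is the shortest element of $D(x)$ for nearby $x$ with $v>0$.

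Near $\bar x$ the vector $P(x):=h(v)(y+a)-ua$ lies in $F$, and $\rho(x)=\|P(x)\|$. Put $z:=P(x)/\rho(x)$. By continuity, $\langle z,y+a\rangle\geqslant4\rho(x)$ near $\bar x$. For every $\lambda>0$,
$$P(x+\lambda d(x))=(1-\lambda)P(x)+\big[h(v-\lambda/v)-(1-\lambda)h(v)\big](y+a),$$
and the bracket is at least $\lambda^2/(2v^2)$ because $h''\geqslant1$. Pairing with $z$ gives
$$\rho(x+\lambda d(x))\geqslant\rho(x)\big(1-\lambda+2\lambda^2/v^2\big).$$
A step that does not increase $\rho$ must have $\lambda\leqslant v^2/2$. The new point $(u^+,v^+)$ then satisfies
$$v/2\leqslant v^+<v,\qquad 0<u-u^+=uv(v-v^+)\leqslant v-v^+.$$
For small $\delta>0$ the triangle $U:=\{v>0,\ |u-1|+v<\delta\}$ is therefore invariant, and its closure contains no stationary point. Both coordinates of $x_i$ are monotone, so the sequence converges. ∎

The difference between (ii) and (iii) in Theorem (5.1) cannot be removed. When $d_i$ is very long, test (A) can accept a step of fixed length that gains almost nothing.

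(5.3) THEOREM. *Statement* (iii) *of Theorem* (5.1) *holds with* (A) *in place of* (B) *if and only if $K=\{0\}$ or $\dim Y=1$.*

PROOF. In the proof of Theorem (4.1), unbounded directions produced a nonzero element of $V\cap K$, by an argument that used only constant rank. This is impossible if $K=\{0\}$. If $\dim Y=1$ it forces $V=Y$, so (R1) holds and the directions are bounded after all. In both cases (5) holds with $t_i=1$, and (A) yields a fixed decrease infinitely often near a nonstationary cluster point. So there is no such point.

In every other case there are nonzero $k\in\operatorname{bdry}K$ and $w\in F(k)$. Pointedness gives $\phi(k)>0$. Choose $y$ near $k$ with $\langle w,y\rangle>0$ and $\phi(y)>\|y-k\|$. Then $\langle z,k\rangle>0$ for all $z\in\partial\phi(y)$. Put $\mu:=\phi'(y;k)>0$, and fix $r>0$ with $2r\phi(y)<\mu(1-\gamma)$. For real $x$ with $|x|\geqslant r$ define
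$$g(x):=h(v)y+vk,\qquad v:=|x|-r.$$
Join the two branches by a loop in the plane of $y$ and $k$ to obtain a $C^\infty$ immersion of $\mathbf R$. The points $\pm r$ are nonstationary.

For $0<v<1$ the direction $-\operatorname{sgn}(x)/v$ solves the linearized inequality, and applying $w$ shows that it is the shortest solution. For large $i_0$ the equations
$$v_i=\frac{\gamma^i}{2r+v_i+v_{i+1}},\qquad i\geqslant i_0,$$
have a positive solution, since their right sides define a contraction of the bounded nonnegative sequences. Put $x_i:=(-1)^i(r+v_i)$. The steplength $\gamma^i$ carries $x_i$ to $x_{i+1}$. Moreover $v_i\sim\gamma^i/(2r)$ and $\rho(x_i)=\phi(y)+\mu v_i+o(v_i)$. Hence
$$\rho(x_i)-\rho(x_{i+1})=\gamma^i\Big(\frac{\mu(1-\gamma)}{2r}+o(1)\Big)>c\gamma^i\rho(x_i)$$
for large $i$, so $\gamma^i$ passes (A).

For large $i$, any longer trial step lands where $v\geqslant r(\gamma^{-1}-1)$. There $\rho\geqslant\phi(y)+\mu v>\rho(x_i)$, and the step is rejected. A tail of $\{x_i\}$ is thus a run with cluster points $\pm r$. ∎

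**6. Two special cones.** For the ice cream cone, Lemma (3.4) can replace the compactness argument of §4. This gives an explicit estimate, valid also in infinite dimensions.

(6.1) THEOREM. *Let $X$ be a Hilbert space, let $Y$ and $K$ be as in Lemma* (3.4), *and let $M=0$. Suppose there are $\sigma,\Lambda>0$ such that at every iterate*
$$\|g'(x_i)\|\leqslant\Lambda,\qquad\|g'(x_i)d\|\geqslant\sigma\|d\|\quad\text{for all }d\perp\operatorname{Nul}g'(x_i).$$

(a) *The directions satisfy*
$$-\langle\nabla\rho(x_i),d_i\rangle\geqslant\frac{\sigma}{2\Lambda^2}\|\nabla\rho(x_i)\|^2\,\|d_i\|.$$

(b) *Suppose also that $g'$ is Lipschitz on $X$ with constant $L>0$ and that test* (B) *is used. For $\epsilon>0$ and $0<\delta\leqslant\rho(x_0)$, the number of steps taken from points with $\rho\geqslant\delta$ and $\|\nabla\rho\|\geqslant\epsilon$ is at most*
$$1+\frac{8\Lambda^4}{c\gamma\theta\sigma^2\epsilon^4}\left(\frac{L\rho(x_0)}{1-c}+\Lambda^2\log\frac{\rho(x_0)}{\delta}\right).$$

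PROOF. We omit the index and write $A:=g'(x)$ and $\rho:=\rho(x)$.

(a) The cone is self-dual. Moreau's decomposition gives $y_1:=g(x)=\rho z_1-k_1$ in the form required by Lemma (3.4), with $\nabla\rho(x)=A^*z_1$.

The set $C:=\{\phi\leqslant\ell\}=\ell B-K$ has interior points. Since $d\neq0$ is the shortest vector with $y_1+Ad\in C$, the set $\{y_1+Ap\colon\|p\|\leqslant\|d\|\}$ misses $\operatorname{int}C$. Both sets contain $y_2:=y_1+Ad$. Separating them gives a unit vector $z_2\in K$ with
$$\langle z_2,y_2\rangle=\ell,\qquad\langle z_2,Ad\rangle=-\|A^*z_2\|\,\|d\|.$$
The first equality and $y_2\in C$ force $y_2=\ell z_2-k_2$, with $k_2\in K$ orthogonal to $z_2$.

Put $s_j:=-\langle z_j,Ad\rangle/\|d\|$, so that $s_2=\|A^*z_2\|$, and put $G:=\|A^*z_1\|$. Since $d\perp\operatorname{Nul}A$, Lemma (3.4) and the triangle inequality give
$$s_1\geqslant s_2+\tfrac12\sigma\|z_1-z_2\|^2,\qquad G\leqslant s_2+\Lambda\|z_1-z_2\|.$$
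Let $\kappa:=\sigma/(2\Lambda^2)$, and note that $2\kappa G\leqslant1$. If $s_2\geqslant G$, then $s_1\geqslant G\geqslant\kappa G^2$. Otherwise
$$s_1\geqslant s_2+\kappa(G-s_2)^2\geqslant\kappa G^2+s_2(1-2\kappa G)\geqslant\kappa G^2.$$

(b) Suppose $G\geqslant\epsilon$, and put
$$s:=\kappa\epsilon^2\leqslant\epsilon,\qquad r_0:=s\min\{\rho/\Lambda^2,\ (1-c)/L\}.$$
For every $p\in X$,
$$\Delta(x;p)\leqslant\|\rho z_1+Ap\|-\rho\leqslant\langle\nabla\rho(x),p\rangle+\frac{\Lambda^2\|p\|^2}{2\rho}.$$
Minimizing the right side gives
$$\Delta(x;d)\leqslant\theta\Delta(x)\leqslant-\frac{\theta\rho\epsilon^2}{2\Lambda^2}\leqslant-\tfrac12\theta r_0s.$$
For $p=rd/\|d\|$ with $0<r\leqslant r_0$, part (a) gives $\Delta(x;p)\leqslant-rs/2$. The linearization error is at most $Lr^2/2\leqslant(1-c)rs/2$, so every such step passes (B). Hence either $\lambda=1$ or $\gamma r_0\leqslant\lambda\|d\|\leqslant\|d\|$. By convexity, $\Delta(x;\lambda d)\leqslant-\gamma\theta r_0s/2$ in both cases.

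The step therefore lowers $\rho$ by at least
$$\tfrac12c\gamma\theta s^2\min\{\rho/\Lambda^2,\ (1-c)/L\}.$$
Counting separately the steps at which each term attains the minimum gives the bound. ∎

Neither the exponent $2$ nor the factor $\frac12$ in (a) can be improved.

EXAMPLE. In the coordinates of [6], let
$$K=\{y\in\mathbf R^3\colon 2y_1y_3\geqslant y_2^2,\ y_1\geqslant0,\ y_3\geqslant0\}.$$
For $0<\alpha<1$ let $g(x)=(\alpha,\sqrt{2\alpha(1-\alpha)},1-\alpha)$, a unit vector in $K$. Let $A=g'(x)$ map $\mathbf R^2$ isometrically onto the span of $(0,1,0)$ and $(\tau,0,1)$, where $\tau>0$. The linearized inequality is solvable. As $\tau\downarrow0$ its shortest solution $d$ becomes unbounded, and $Ad/\|d\|\to(0,0,-1)$. Thus
$$-\langle\nabla\rho(x),d\rangle/\|d\|\to1-\alpha,\qquad\|\nabla\rho(x)\|^2\to1-\alpha^2.$$
The ratio of these limits tends to $\frac12$ as $\alpha\uparrow1$.

The semidefinite cone of order $p\geqslant3$ has edges, so Theorem (5.2) applies to it. If $p$ is large compared with $n$, however, false convergence requires an exceptional map. The proof is a dimension count of the kind used in [1].

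(6.2) THEOREM. *Let $Y$ be the space of symmetric $p\times p$ matrices with the Frobenius norm, let $K$ be the positive semidefinite cone, and let $g\colon\mathbf R^n\to Y$ be $C^2$. Suppose $p\geqslant n+\sqrt{2n}$. Then, for almost every affine $b\colon\mathbf R^n\to Y$, the system $g+b\leqslant_K0$ has the following property: each convergent run with test* (A) *has a stationary limit, and each cluster point of a run with test* (B) *is stationary.*

PROOF. Regard (R1) and (R2) as conditions on the pair $(y,A)=(g(x),g'(x))$. Let $\Sigma$ consist of the pairs for which either $A$ is not injective, or $y\notin-K$ and both conditions fail. This set is semialgebraic. We show that its fibre over each $y$ has codimension greater than $n$.

The noninjective maps have codimension $p(p+1)/2-n+1$, which exceeds $n$ because $p\geqslant n+1$.

Now fix $y\notin-K$ and a nonzero vector $\xi$ in the range of the matrix $\nabla\phi(y)$. If both conditions fail, there are $e\neq0$ and $0\neq w\in K$ such that
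$$Ae\in K,\qquad\langle\nabla\phi(y),Ae\rangle=0,\qquad A^*w=0.$$
Orthogonal positive semidefinite matrices have product zero. The null space $N$ of the matrix $Ae$ therefore contains $\xi$ and the range of $w$. Let $j:=\dim N$.

The pairs $(N,\mathbf Re)$ with $\xi\in N$ depend on $(j-1)(p-j)+n-1$ parameters. For each pair, the requirement that $Ae$ vanish on $N$ imposes $jp-\binom j2$ independent linear conditions on $A$. The codimension is thus at least
$$p+\binom j2-n+1.$$
Specifying $\mathbf Rw$ as well adds $\binom{j+1}2-1$ parameters, and $A^*w=0$ adds $n-1$ independent conditions. So the codimension is also at least $p-j+1$.

If $j\leqslant\sqrt{2n}$, the second bound exceeds $n$. If $j>\sqrt{2n}$, then $\binom j2>n-\frac12\sqrt{2n}$, and the first bound exceeds $n$.

Consequently $\Sigma$ is a finite union of manifolds of codimension greater than $n$ [2]. The affine maps $b$ for which $((g+b)(x),(g+b)'(x))\in\Sigma$ at some $x$, identified with $(b(0),b')$, form the image of $\mathbf R^n\times\Sigma$ under the $C^1$ map
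$$(x,y,A)\mapsto\big(y-g(x)-(A-g'(x))x,\ A-g'(x)\big).$$
The domain has smaller dimension than the target, so this image has measure zero. For every other $b$, Theorem (4.1) applies at every nonstationary point. ∎

We do not know whether the order $\epsilon^{-4}$ in Theorem (6.1) or the bound $n+\sqrt{2n}$ in Theorem (6.2) is best possible.
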